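# A Short Proof of the Facet Theorem for Combs with Large Teeth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blasum and Hochstättler showed that certain pathbin inequalities define facets of the graphical vehicle routing polyhedron of a complete graph with a free number of vehicles. They assume that each tooth fits into a vehicle but no two do, that the handle has no demand outside the teeth, and that the teeth satisfy a splitting condition. We give a short proof which starts from two types of solutions and needs no determinant.

## 1 Introduction

Facets for the capacitated vehicle routing problem (CVRP) are often studied in its graphical relaxation (GVRP), where a vehicle may repeat edges and pass customers without serving them. This makes the polyhedron full-dimensional. It also means that a vehicle can make any detour without changing its load, and our proof rests on this second property.

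Comb inequalities were carried over to vehicle routing by Laporte and Nobert [LN84]. Facet results are due to Araque [Ara90] for unit demands and to Cornuéjols and Harche [CH93] for general demands. Augerat's pathbin inequalities (see [NR01]) combine combs with bin packing. For the subclass of combs with large teeth, Blasum and Hochstättler [BH02, Theorem 4.4] gave a sufficient condition for a facet of the GVRP. Their proof, the only one we know, follows a method of [CH93] and uses nine types of solutions. Four types yield a linear system of order $3s+1$, where $s$ is the number of teeth, whose determinant has to be evaluated. The other five are given in a figure and determine the remaining coefficients.

In this note we replace the linear system and the additional types by one observation. With the coefficients of the inequality as lengths, every edge lies on a shortest walk from the outer part of one tooth to the inner part of another. Detours along these walks force any equation of the face to be a combination of the cuts of the handle and the teeth. One comparison per tooth then shows that the multipliers are equal.

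The tools are known. The partition of the nodes is that of [BH02], and our two types of solutions are variants of solutions used there. Exchanging an edge for a path of equal length is standard for the graphical traveling salesman problem [CFN85, NR93]. The comparison of opposite sides of a quadrangle is familiar from work on extreme metrics [Avi80].

Section 2 fixes the notation. In Section 3 we prove validity and the facet theorem, the latter under slightly weaker assumptions than in [BH02]. The proofs use none of the cited results.

## 2 Basic Definitions

Let $G=(V,E)$ be the complete graph on a set $V_0$ of customers and a depot $v_0$. Vehicles have capacity $C$, and customer $v$ has a demand $d_v$ with $0\le d_v\le C$. We write $d(S)=\sum_{v\in S}d_v$ and $x(F)=\sum_{e\in F}x_e$. The cut $\delta(S)$ consists of the edges with exactly one end in $S$.

A *tour* is a closed walk through $v_0$. A *solution* is a finite family of tours together with an assignment of each customer to one tour visiting it, which is said to *serve* it. No tour may serve a total demand of more than $C$. As in the facet theorem of [BH02], the number of tours is free.

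We represent a solution by the vector $x\in\mathbb Z^E$ which counts how often each edge is traversed. The *GVRP polyhedron* is the convex hull of these vectors.

## 3 Combs with Large Teeth

### 3.1 Formulation

A *comb with large teeth* consists of a handle $H\subseteq V_0$ and pairwise disjoint teeth $T_1,\dots,T_s\subseteq V_0$, where $s\ge3$. Each tooth has a node inside $H$ and a node outside $H$, and

$$d(T_i)\le C<d(T_i\cup T_j)\qquad\text{for all } i\ne j. \tag{1}$$

The associated pathbin inequality is

$$ax:=x(\delta(H))+\sum_{i=1}^s x(\delta(T_i))\ \ge\ 4s. \tag{2}$$

Its validity is known (cf. [BH02, Theorem 4.1]). We include a direct argument.

**Lemma 3.1.** *For a comb with large teeth, (2) is valid for the GVRP polyhedron.*

*Proof.* Let $x$ be a solution. Each $x(\delta(T_i))$ is even and positive. Suppose that it equals $2$ for exactly $m$ teeth. Such a tooth is visited by only one tour, which serves all of it and therefore crosses $\delta(H)$ at least twice. By (1), these $m$ tours are distinct. Hence $ax\ge 2m+2m+4(s-m)=4s$. □

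### 3.2 The facet result

Put $T_0:=V\setminus(T_1\cup\dots\cup T_s)$, which does not count as a tooth. We divide $V$ into the *blocks*

$$P_i:=T_i\setminus H,\qquad Q_i:=T_i\cap H\qquad(i=0,\dots,s).$$

The depot lies in $P_0$, and only $Q_0$ can be empty. The next condition allows the vehicles of two teeth to share the load of a third.

**Condition 3.2.** *For any distinct $i,j\in\{1,\dots,s\}$ there are $l\in\{1,\dots,s\}\setminus\{i,j\}$ and $U\subseteq P_i$ such that*

$$d(T_j)+d(U)\le C\qquad\text{and}\qquad d(T_l)+d(T_i\setminus U)\le C.$$

**Theorem 3.3.** *If a comb with large teeth satisfies $d(Q_0)=0$ and Condition 3.2, then (2) defines a facet of the GVRP polyhedron with a free number of tours.*

*Proof.* Call a solution *tight* if $ax=4s$. We construct two types of tight solutions and use them to show that every edge occurs in a tight solution. From this we deduce that every linear form which is constant on the tight solutions is a multiple of $a$.

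*Two types of solutions.* A block listed in a tour stands for all its nodes in some order. In both types, each customer $v\in P_0$ has its own tour $(v_0,v,v_0)$. The customers of $Q_0$ have no demand and are assigned to any tour visiting them.

The solution $x^0$ serves the tooth $T_h$ by the tour

$$(v_0,P_h,Q_h,Q_0,v_0)\qquad(h=1,\dots,s).$$

It crosses $\delta(H)$ exactly $2s$ times and the cut of each tooth twice, so it is tight.

For distinct $i,j\ge1$, take $l$ and $U$ from Condition 3.2. The solution $x^{ij}$ arises from $x^0$ by replacing the three tours of $T_i,T_j,T_l$ with

$$
\begin{aligned}
&(v_0,P_i,Q_j,P_j,v_0), &&\text{serving } T_j\cup U,\\
&(v_0,P_i,Q_i,Q_0,Q_l,P_l,v_0), &&\text{serving } T_l\cup(T_i\setminus U).
\end{aligned}
$$

This removes two crossings of $\delta(H)$, adds two crossings of $\delta(T_i)$, and leaves the counts for the other teeth unchanged. So $x^{ij}$ is tight. It uses an edge from $P_i$ to $Q_j$.

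*Every edge occurs in a tight solution.* For distinct $i,j\ge1$ consider the sequences

$$(P_i,P_0,P_j,Q_j),\qquad(P_i,P_0,Q_0,Q_j),\qquad(P_i,Q_i,Q_0,Q_j). \tag{3}$$

Each crosses $\delta(T_i)$, $\delta(T_j)$ and $\delta(H)$ once and crosses no other cut in (2), just as an edge from $P_i$ to $Q_j$ does.

For any edge $uv$ we can choose $i,j$ so that one of these sequences contains the blocks of both $u$ and $v$. Take the first if both nodes are outside $H$, the third if both are in $H$ or in a common tooth, and the second otherwise. Name the nodes so that the block of $u$ does not come after that of $v$.

In $x^{ij}$, replace one traversal of an edge $pq$ with $p\in P_i$, $q\in Q_j$ by the walk $(p,u,v,q)$, omitting immediate repetitions of a node. This changes neither the assignment of the customers nor the number of crossings of any cut in (2). The result is a tight solution using $uv$.

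*The coefficients.* Let $f\in\mathbb R^E$ be such that $fx$ is constant on the tight solutions. For distinct nodes $u,v,w$, say that $w$ lies *between* $u$ and $v$ if $a_{uv}=a_{uw}+a_{wv}$. In that case a tight solution using $uv$ stays tight when one traversal of $uv$ is replaced by $(u,w,v)$. Therefore

$$f_{uv}=f_{uw}+f_{wv}\qquad\text{whenever $w$ lies between $u$ and $v$.} \tag{4}$$

If $u,u'$ are in the same block and $v$ is any third node, (4) gives both $f_{uv}=f_{uu'}+f_{u'v}$ and $f_{u'v}=f_{uu'}+f_{uv}$. Hence $f_{uu'}=0$ and $f_{uv}=f_{u'v}$. So $f$ vanishes inside the blocks and takes a single value $f(X,Y)$ on the edges joining two blocks $X,Y$.

For $i=0,\dots,s$ put $\mu_i:=f(P_0,P_i)$, with $\mu_0=0$, and $\lambda_i:=f(P_i,Q_i)$. If $Q_0$ is empty, all expressions involving $Q_0$ or $\lambda_0$ are to be omitted. Let $i,j\in\{0,\dots,s\}$ be distinct. Then

$$f(P_i,P_j)=\mu_i+\mu_j, \tag{5}$$

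since either one index is $0$ or $P_0$ lies between $P_i$ and $P_j$. Both $P_j$ and $Q_i$ lie between $P_i$ and $Q_j$, so

$$f(P_i,Q_j)\;=\;\mu_i+\mu_j+\lambda_j\;=\;\lambda_i+f(Q_i,Q_j). \tag{6}$$

Thus $\lambda_j-\lambda_i=f(Q_i,Q_j)-\mu_i-\mu_j$. The right side is symmetric in $i,j$ and the left side is antisymmetric, so both vanish. All $\lambda_i$ therefore have a common value $\lambda$, and $f(Q_i,Q_j)=\mu_i+\mu_j$. Together with (5) and (6), this determines every coefficient:

$$fx=\lambda\,x(\delta(H))+\sum_{i=1}^s\mu_i\,x(\delta(T_i)).$$

For distinct $i,j\ge1$ we now get $0=fx^{ij}-fx^0=2\mu_i-2\lambda$. Hence $f=\lambda a$.

It follows that the tight solutions affinely span the hyperplane $ax=4s$. Traversing each tour of $x^0$ twice gives a solution outside this hyperplane. By Lemma 3.1, (2) defines a facet. □

**Remark 3.4.** Theorem 3.3 contains Theorem 4.4 of [BH02]. That theorem assumes in addition that $Q_0$ (called $Z$ there) and $U$ are nonempty and that both inequalities in Condition 3.2 are strict. For an example covered only by the present statement, take unit demands, $C=3$, three teeth of two customers each, and a handle consisting of one customer from each tooth.
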